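# Parallel Depth of Differentiable Dynamic Programming: Upper and Lower Bounds for Separable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the max operator turns a dynamic program into a differentiable layer. Among separable regularizers, only negentropy keeps this operator associative, so the usual parallel algorithms do not apply to sparse layers. We ask when other parallel algorithms exist. To every separable, strongly convex, Hölder continuous regularizer we attach a ratio $\kappa(n)$, which compares its curvature with that of negentropy at resolution $1/n$. On graphs with $N$ nodes and bounded weights, the value and gradient can be computed to accuracy $1/N$ in depth $O(\kappa(n)\log^3N)$, where $n$ is a power of $N$. This yields a layer that is exactly sparse, infinitely differentiable and computable to that accuracy in depth $O(\log^5N)$.

Conversely, even at error $N^{1-\delta}$, monotone real circuits need depth nearly linear in $\kappa(n)$, where $n$ is a smaller power of $N$. For $\ell_2^2$ regularization this bound is $N^{\Omega(1)}$. For unrestricted circuits, we assume that Boolean circuit depth cannot always be reduced polynomially. We then prove that polylogarithmic depth is possible if and only if $\kappa$ is polylogarithmic.

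## 1 Introduction

Dynamic programming (DP) layers run on parallel hardware, where the number of sequential steps matters. For Viterbi decoding and conditional random fields (CRFs), this number can be made polylogarithmic. Both are matrix products over a semiring and can be regrouped into a balanced tree (Rush, 2020).

Mensch and Blondel (2018) introduced a larger family of layers, $\mathrm{DP}_\Omega$, by smoothing each max with a regularizer $\Omega$. Some of these layers have sparse gradients. They also proved that negentropy is the only separable regularizer whose smoothed max is associative. Vivier-Ardisson et al. (2026) proved a similar uniqueness result for the equivariance of knapsack layers, which they evaluate in a linear number of parallel steps. Sparse layers therefore cannot be regrouped, but this says nothing about other algorithms or about approximation.

General results on recurrences do not settle the question. Gonzalez et al. (2025) obtain fast parallel Newton methods when the largest Lyapunov exponent is negative. Here the Jacobians are stochastic matrices and that exponent is zero. Hardness results for non-linear recurrent networks (Merrill et al., 2026) and Markov decision processes (Papadimitriou and Tsitsiklis, 1987) use operations that a fixed $\mathrm{DP}_\Omega$ does not provide. The additive hardness result of Lusena et al. (2001) uses exponentially large rewards.

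We identify a single quantity that governs parallel depth, the *temperature ratio* $\kappa$ (§2). For separable, strongly convex, Hölder continuous regularizers and bounded weights, our contributions are as follows.

1) We approximate $\mathrm{DP}_\Omega$ and its gradient with $O(\kappa\log N)$ CRF inferences, where $\kappa$ is measured at an inverse polynomial resolution (§3.2).

2) We show that the linear dependence on $\kappa$ is nearly optimal, even at error $N^{1-\delta}$ (§3.3–3.5). For monotone real circuits the lower bound is unconditional. For unrestricted circuits it holds under a depth hypothesis, for ratios up to $2^{c\sqrt{\log N}}$. Under that hypothesis we characterize the regularizers that allow polylogarithmic depth.

3) We apply these bounds to two families (§4). Unless all polynomial-size circuits can be flattened, polylogarithmic depth is impossible for $\ell_2^2$ and for every non-Shannon Tsallis regularizer of index in $(0,2]$. Sparsity itself is compatible with polylogarithmic depth, as we show with an explicit $C^\infty$ layer.

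**Notation.** We write $[N]=\{1,\dots,N\}$, $\triangle$ for a probability simplex and KL for the Kullback–Leibler divergence. The positive constants $c,C$, and those in $O(\cdot)$, may change between occurrences. They depend only on the regularizer and, where present, on $\delta$ and $\varepsilon$.

## 2 Temperatures of smoothed max operators

We consider

$$\max\nolimits_\Omega(\mathbf x)\triangleq\max_{\mathbf q\in\triangle}\ \langle\mathbf q,\mathbf x\rangle-\Omega(\mathbf q),\qquad\Omega(\mathbf q)=\sum_j\omega(q_j).$$

**Throughout, $\omega:[0,1]\to\mathbb R$ is fixed, $\mu$-strongly convex and Hölder continuous with some exponent $\beta\in(0,1]$.** It need not be differentiable. We normalize $\omega(0)=\omega(1)=0$ by subtracting an affine function. This shifts each smoothed max by a constant and makes it the identity on a single argument.

For negentropy at temperature $\gamma$, that is $\omega(u)=\gamma u\log u$, we have $u\,\omega''(u)=\gamma$. For other regularizers, we view $u\,\omega''(u)$ as a temperature that varies with $u$.

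**Definition 1** (Temperature ratio). For an integer $n\ge16$ and $u\in U_n\triangleq\{2/n,\dots,(n-2)/n\}$, let

$$\Delta_n(u)\triangleq n^2\big(\omega(u+1/n)-2\omega(u)+\omega(u-1/n)\big).$$

We set

$$a_n\triangleq\min_{u\in U_n}u\,\Delta_n(u),\qquad b_n\triangleq\max_{u\in U_n}u(1-u)\,\Delta_n(u),\qquad\kappa(n)\triangleq b_n/a_n .$$

**Lemma 1** (Properties of the temperatures).

1. We have $\mu/5\le b_n=O(n^2)$ and $1/2\le\kappa(n)=O(n^3)$.
2. We have $a_n=O(1)$, and some $u\in U_n$ with $u\le1/4$ satisfies $u\,\Delta_n(u)=O(a_n)$.
3. If $\omega'(0^+)>-\infty$, then $\kappa(n)/\log n\to\infty$.

The proof is in §A.1. A finite slope at $0$ is necessary for $\nabla\max_\Omega$ to have zero entries at finite scores (Blondel et al., 2020). Property 3 thus says that sparsity forces a super-logarithmic ratio. We will see in §4.2 that any higher power of the logarithm suffices.

## 3 Parallel DP layers

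### 3.1 Dynamic programming and circuit depth

Consider a directed acyclic graph on $[N]$, numbered in topological order, with unique start node $1$ and unique end node $N$. Node $i$ has parents $\mathcal P_i$ and incoming weights $\boldsymbol\theta_i=(\theta_{i,j})_{j\in\mathcal P_i}$. The layer is defined by

$$v_1=0,\qquad v_i=\max\nolimits_\Omega\big((\theta_{i,j}+v_j)_{j\in\mathcal P_i}\big),\qquad\mathrm{DP}_\Omega(\boldsymbol\theta)\triangleq v_N .$$

A *policy* $\pi$ assigns a distribution $\pi_i$ over $\mathcal P_i$ to each $i\ge2$, and so defines a random walk from $N$ to $1$. The maximizers $\mathbf q_i$ in the recursion form the *optimal policy*. The probabilities with which its walk uses each edge are the entries of $\nabla\mathrm{DP}_\Omega(\boldsymbol\theta)$ (Mensch and Blondel, 2018, Proposition 3). By a *CRF inference* we mean computing these quantities for negentropy.

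An *instance of size $N$* is such a graph with weights in $[-1,1]$ that are multiples of $N^{-2}$. Let $d_\omega(N,e)$ be the least depth of a Boolean circuit that outputs $\mathrm{DP}_\Omega$ within additive error $e$, in signed binary, on all these instances. Circuits have fan-in two, may be non-uniform, and may have any size.

The unsmoothed value is computable in depth $O(\log^2N)$. When in-degrees are bounded, it is within $O(N)$ of $\mathrm{DP}_\Omega$, since each node contributes a bounded error. Our lower bounds use in-degree three and error $N^{1-\delta}$, so the error exponent in them cannot be improved.

### 3.2 Reduction to CRF inference

We first replace $\omega$ with a nearby $C^1$ function $\tilde\omega$, constructed in §A.2, and write $\tilde\Omega$ for its regularizer. Let $B=6b_n$. Given a policy $\pi$ with positive entries, define the weights

$$\psi_{i,j}\triangleq\theta_{i,j}-\tilde\Omega(\pi_i)-\tilde\omega'(\pi_{i,j})+\langle\pi_i,\nabla\tilde\Omega(\pi_i)\rangle+B\log\pi_{i,j}.\tag{1}$$

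One *round* runs a CRF inference with weights $\boldsymbol\psi$ and temperature $B$, and replaces $\pi$ with the resulting optimal policy.

**Proposition 1** (Upper bound). *There is $C$ such that the following holds for all $N\ge2$ and $n\ge N^C$. After $O(\kappa(n)\log n)$ rounds, the CRF value and edge marginals approximate $\mathrm{DP}_\Omega(\boldsymbol\theta)$ and each entry of $\nabla\mathrm{DP}_\Omega(\boldsymbol\theta)$ within $1/N$. The algorithm has Boolean circuits of size $n^{O(1)}$ and depth $O(\kappa(n)\log^3n)$. In particular,*

$$d_\omega(N,1/N)=O(\kappa(n)\log^3n).$$

The proof is in §A.2. A round is a step of mirror descent with the conditional entropy (Neu et al., 2017), and its contraction follows the relative smoothness analysis of Bauschke et al. (2017) and Lu et al. (2018). Known rates for general regularized decision processes scale with the horizon (Zhan et al., 2023; Lan, 2023). Here the subproblem can be solved over the whole graph at once, so path length enters only through a logarithm and the resolution $n$.

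One might hope to accelerate the method to $\sqrt\kappa$ rounds, or to avoid $\kappa$ altogether. We now give lower bounds against both possibilities.

### 3.3 Simulating maxima and averages

A *max–average circuit* has input bits $\mathbf z$, the constants $0$ and $1$, and three kinds of gates: $\max(x,y)$, $(x+y)/2$, and *switches* $x\mapsto z_lx$. It *accepts* if its value is $1$ and *rejects* if its value is at most $1/2$. Its *choice depth* is the largest number of max and switch gates on a path.

**Proposition 2** (Simulation). *Fix $\delta\in(0,1)$. There are $c,C$ with the following property. Take a max–average circuit with at most $S\ge2$ gates and choice depth $R$, and suppose*

$$R\log^2S\le c\,\kappa(n),\qquad N\ge(nS)^C .$$

*Then there are instances $\boldsymbol\theta(\mathbf z)$ of size $N$, all on one layered graph of in-degree at most three, such that*

$$\mathbf z\text{ accepted}\ \Rightarrow\ \mathrm{DP}_\Omega(\boldsymbol\theta(\mathbf z))>N^{1-\delta},\qquad\mathbf z\text{ rejected}\ \Rightarrow\ \mathrm{DP}_\Omega(\boldsymbol\theta(\mathbf z))<-N^{1-\delta}.$$

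*Each weight is a non-decreasing function of at most one bit of $\mathbf z$.*

The proof is in §A.3. A layered graph is a subgraph of a Viterbi trellis.

The construction uses the two extreme temperatures. Where $\omega$ is coldest, the walk can be biased cheaply, and a hypothesis test that detects the bias acts as a max. Where $\omega$ is hottest, bias is expensive, and a stopped martingale acts as an average. Signals have size about $b_n$ and each max loses about $a_n$, so about $\kappa(n)$ choices can be made in sequence. Averages lose almost nothing when measured on an exponential scale, which is what keeps the bound linear in $\kappa$.

### 3.4 Monotone algorithms

A *monotone real circuit* (Pudlák, 1997) has real inputs and constants, and each gate is an arbitrary non-decreasing function of two reals. The model covers any arrangement of binary sums, maxima, minima, smoothed maxima, exponentials, logarithms and products of positive numbers. The function $\mathrm{DP}_\Omega$ is non-decreasing. For Viterbi decoding and CRFs, repeated squaring computes it exactly in this model in depth $O(\log^2N)$.

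**Proposition 3** (Unconditional lower bound). *Fix $\delta\in(0,1)$. There are $c,C$ such that the following holds whenever $\kappa(n)\ge C$ and $N\ge n^C$. On some layered graph with $N$ nodes, every monotone real circuit that approximates $\mathrm{DP}_\Omega$ within $N^{1-\delta}$, for all weights in $[-1,1]$, has depth at least*

$$c\,\kappa(n)/\log^4\kappa(n).$$

The proof is in §A.4. Polynomial monotone depth bounds are known for Boolean generation problems (Raz and McKenzie, 1999; Bonet et al., 2000). Replacing their conjunctions with averages leaves an exponentially small gap, which Proposition 2 cannot use. We therefore construct a different problem that has a constant gap.

### 3.5 Arbitrary algorithms

The update (1) is not monotone, so we also need a bound for unrestricted circuits.

**Proposition 4** (Reduction from Boolean circuits). *Fix $\delta\in(0,1)$. There are $c,C$ with the following property. Let $f$ have a Boolean circuit of depth $D\ge1$ and size $s\ge2$, inputs included. If*

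$$D\log^6s\le c\,\kappa(n),\qquad N\ge(n\,s^{\log s})^C,$$

*then $f$ has a circuit of depth $d_\omega(N,N^{1-\delta})+O(\log s)$.*

This reduction is unconditional. To obtain a lower bound from it, we assume that some computations are sequential. Some assumption is currently unavoidable, because no super-logarithmic depth bound is known for any function with polynomial-size circuits.

**Hypothesis (H).** For every $\varepsilon>0$ there is $k$ such that, for all large $D$, some Boolean function has a circuit of depth at most $D$ and size at most $D^k$, but no circuit of depth at most $D^{1-\varepsilon}$, of any size.

**Proposition 5** (Characterization). *Assume (H) and fix $\delta,\varepsilon\in(0,1)$. There is $c$ such that, for all large $N$ and $16\le n\le N^c$,*

$$d_\omega(N,N^{1-\delta})\ge\min\big\{\kappa(n),\,2^{c\sqrt{\log N}}\big\}^{1-\varepsilon}-O(1).$$

*Consequently, the following are equivalent:*

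1. *$\kappa(n)\le(\log n)^{O(1)}$;*
2. *$d_\omega(N,1/N)\le(\log N)^{O(1)}$;*
3. *$d_\omega(N,N^{1-\delta})\le(\log N)^{O(1)}$.*

Both propositions are proved in §A.5. Dragomir et al. (2022) showed that Bregman methods cannot be accelerated in general, in an oracle model. Proposition 5 concerns a fixed, explicit regularizer and applies to every circuit.

**Gradient layers.** Append to the graph of Proposition 2 a node whose parents are the start and the former end, with zero weights. Let $v$ be the former end's value and $q$ the gradient entry of its new edge. Optimality gives $|q-\mathbf 1\{v>0\}|\cdot|v|=O(1)$, because $\Omega$ is bounded. Proposition 4 and the lower bound in Proposition 5 therefore also apply to computing one gradient entry within $1/3$.

**Summary.** Depth $\kappa\log^3N$ suffices. Depth nearly $\kappa$ is necessary for monotone circuits and, under (H) and in the stated range, for all circuits. The upper and lower bounds evaluate $\kappa$ at polynomially related resolutions.

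## 4 Examples of regularizers

In both families below, $\omega''$ varies by a bounded factor on $[u/2,3u/2]\cap(0,1]$. Hence $\Delta_n(u)=\Theta(\omega''(u))$ on $U_n$.

### 4.1 Sparsemax and Tsallis regularization

For $\alpha\in(0,2]\setminus\{1\}$, let $\omega(u)=(u^\alpha-u)/(\alpha(\alpha-1))$. The case $\alpha=2$ is $\ell_2^2$ regularization, or sparsemax (Martins and Astudillo, 2016). Since $\omega''(u)=u^{\alpha-2}$, we have $\kappa(n)=\Theta(n^{|\alpha-1|})$.

**Proposition 6** (Tsallis layers). *Fix such an $\alpha$ and $\delta\in(0,1)$. At error $N^{1-\delta}$, monotone real circuits need worst-case depth $N^{\Omega(1)}$. Boolean circuits of polylogarithmic depth exist if and only if every function family with polynomial-size circuits has circuits of polylogarithmic depth.*

The proof is in §A.6 and does not use (H).

### 4.2 A sparse layer of polylogarithmic depth

For $p>0$, define $\omega_p$ by

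$$\omega_p''(u)=\frac1{u\log^p(e/u)},\qquad\omega_p(0)=\omega_p(1)=0.$$

This function is strongly convex. It is also Hölder continuous, since $|\omega_p'(u)|=O(\log(e/u))$. Its ratio is $\kappa(n)=\Theta(\log^pn)$, and its slope at $0$ is finite exactly when $p>1$. The exponent of the logarithm in Lemma 1 is therefore sharp.

**Proposition 7** (Sparse parallel layers). *For every $p>0$, we have $d_{\omega_p}(N,1/N)=O(\log^{p+3}N)$. Under (H), $d_{\omega_p}(N,N^{1-\delta})\ge(\log N)^{p-o(1)}$ for each $\delta\in(0,1)$. For $p=2$,*

$$\nabla\max\nolimits_\Omega(\mathbf x)_j=\phi(x_j-\lambda),\qquad\phi(t)\triangleq\begin{cases}e^{1-1/t}&t>0,\\0&t\le0,\end{cases}$$

*where $\lambda$ makes the entries sum to one. Entry $j$ vanishes whenever $x_j\le\max(\mathbf x)-1$, and $\mathrm{DP}_\Omega$ is $C^\infty$.*

The proof is in §A.6. The function $\phi$ is the classical flat function used to build bump functions. This layer has the same unit margin as sparsemax and a Hessian everywhere, and Proposition 1 evaluates it with $O(\log^3N)$ CRF inferences.

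**Recovering exact zeros.** The CRF iterates are dense, but one local step restores sparsity. Apply Proposition 1 to the ancestors of every node in parallel, obtaining $|\hat v_i-v_i|\le1/N$ and $\hat v_1=0$. Define

$$\hat\theta_{i,j}=\theta_{i,j}+\hat v_i-\max\nolimits_\Omega(\boldsymbol\theta_i+\hat{\mathbf v}).$$

Then $\hat{\mathbf v}$ solves the recursion for $\hat{\boldsymbol\theta}$, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le2/N$. The vectors $\nabla\max_\Omega(\boldsymbol\theta_i+\hat{\mathbf v})$ are thus the exact sparse transitions of a nearby instance.

## 5 Conclusion

Associativity holds only at constant temperature, whereas polylogarithmic depth is available whenever the temperature varies by a polylogarithmic factor. Under (H), and within our class of regularizers, that condition is also necessary. It admits sparse layers and excludes the Tsallis layers in current use.

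Our lower bounds are worst-case statements about graphs of growing width. They do not cover trellises with a fixed number of states or the planar time-warping grid. The reduction from Boolean circuits has quasi-polynomial size, so for $\ell_2^2$ our bound on unrestricted circuits under (H) is only $2^{\Omega(\sqrt{\log N})}$.

# Appendix

## A Proofs and detailed derivations

### A.1 Proof of Lemma 1 (properties of the temperatures)

**Property 1.** Strong convexity and boundedness give $\mu\le\Delta_n(u)=O(n^2)$. A grid point nearest to $1/2$ gives $b_n\ge\mu/5$. Any grid point $u\le1/2$ gives $b_n\ge a_n/2$. Finally, $a_n\ge2\mu/n$.

**Property 2.** At least $n/16$ points of $U_n$ lie in $[1/8,1/4]$. The sum of $\Delta_n(u)/n$ over them telescopes to a difference of two chord slopes within $[1/16,5/16]$, which is $O(1)$. One of these points therefore has $\Delta_n(u)=O(1)$, and so $a_n=O(1)$. If the minimizer defining $a_n$ is at most $1/4$, we use it. Otherwise $a_n\ge\mu/4$, and we use the point just found.

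**Property 3.** We have

$$a_n\sum_{k=2}^{\lfloor\sqrt n\rfloor}\frac1k\le\sum_{k=2}^{\lfloor\sqrt n\rfloor}\frac{\Delta_n(k/n)}n .$$

The right side is a difference of two chord slopes that both tend to $\omega'(0^+)$. Thus $a_n\log n\to0$, while $b_n\ge\mu/5$. ∎

### A.2 Proof of Proposition 1 (upper bound)

**Values of policies.** Let $\bar e_i^\sigma$ be the probability that the walk of a policy $\sigma$ visits $i$, and put

$$V(\sigma)\triangleq\sum_{i\ge2}\bar e_i^\sigma\big(\langle\sigma_i,\boldsymbol\theta_i\rangle-\Omega(\sigma_i)\big).$$

Telescoping $\mathbf v$ along the walk gives

$$\mathrm{DP}_\Omega(\boldsymbol\theta)-V(\sigma)=\sum_{i\ge2}\bar e_i^\sigma\big[v_i-\langle\sigma_i,\boldsymbol\theta_i+\mathbf v\rangle+\Omega(\sigma_i)\big].\tag{2}$$

Each bracket vanishes at $\sigma_i=\mathbf q_i$ and is at least $\frac\mu2\|\sigma_i-\mathbf q_i\|_2^2$. In particular, $\mathrm{DP}_\Omega=\max_\sigma V(\sigma)$. For negentropy at temperature $B$, the bracket equals $B\,\mathrm{KL}(\sigma_i\|\mathbf q_i)$.

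**Construction of $\tilde\omega$.** Let $f$ interpolate $\omega$ linearly between the multiples of $1/n$. For $s\in[\frac3{2n},1-\frac3{2n}]$, let $\tilde\omega(s)$ be the mean of $f$ over $[s-\frac1{2n},s+\frac1{2n}]$. Then $\tilde\omega''(s)=\Delta_n(u)$ whenever $u\in U_n$ and $|s-u|<\frac1{2n}$.

Extend $\tilde\omega$ to the two end intervals with a continuous derivative and $\tilde\omega''(s)=a_n/s$, and to $0$ by continuity. The slopes of $f$ are $O(n^{1-\beta})$ and $a_n=O(1)$, so

$$\|\tilde\omega-\omega\|_\infty=O(n^{-\beta}).$$

In the middle intervals, $s/u$ and $(1-s)/(1-u)$ lie in $[3/4,5/4]$. Together with $a_n\le2b_n$, this gives, almost everywhere,

$$\frac{a_n}{2s}\le\tilde\omega''(s)\le\frac{2b_n}{s(1-s)}.$$

Let $\mathbf q$ be an interior point of a simplex, let $\sum_jh_j=0$, and put $\chi=\sum_jh_j^2/q_j$. The terms $h_j^2/(1-q_j)$ with $q_j\le1/2$ sum to at most $\chi$. There is at most one other such term, and it is at most $\chi$ by Cauchy–Schwarz applied to $h_j=-\sum_{l\ne j}h_l$. Hence

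$$A\chi\le\sum_j\tilde\omega''(q_j)h_j^2\le B\chi,\qquad A\triangleq a_n/2,\quad B=6b_n .$$

Integrating along a segment yields, for positive $\pi_i$ and any $\sigma_i$,

$$A\,\mathrm{KL}(\sigma_i\|\pi_i)\le\tilde\Omega(\sigma_i)-\tilde\Omega(\pi_i)-\langle\nabla\tilde\Omega(\pi_i),\sigma_i-\pi_i\rangle\le B\,\mathrm{KL}(\sigma_i\|\pi_i).\tag{3}$$

**One round.** Define $\tilde V$ as $V$, with $\tilde\Omega$ in place of $\Omega$, and let $\sigma^\star$ maximize it. Put

$$\mathcal K(\sigma\|\pi)\triangleq\sum_i\bar e_i^\sigma\,\mathrm{KL}(\sigma_i\|\pi_i).$$

Let $\Phi(\sigma)$ be the value of $\sigma$ in the CRF with weights (1), and let $\pi^+$ be its optimal policy. By (1) and (3),

$$\tilde V(\sigma)-(B-A)\,\mathcal K(\sigma\|\pi)\le\Phi(\sigma)\le\tilde V(\sigma).$$

By (2), $\Phi(\pi^+)=\Phi(\sigma)+B\,\mathcal K(\sigma\|\pi^+)$. Taking $\sigma=\sigma^\star$, we obtain

$$\big[\tilde V(\sigma^\star)-\Phi(\pi^+)\big]+B\,\mathcal K(\sigma^\star\|\pi^+)\le(B-A)\,\mathcal K(\sigma^\star\|\pi).\tag{4}$$

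The bracket is non-negative, since $\Phi(\pi^+)\le\tilde V(\pi^+)\le\tilde V(\sigma^\star)$.

**Convergence with rounding.** We allow the next iterate to be any positive policy $\pi'\ge(1-\xi)\pi^+$, where $\xi\le1/2$. This increases $\mathcal K(\sigma^\star\|\cdot)$ by at most $2N\xi$. Start from a policy with entries at least $1/(2N)$. After $t$ rounds, (4) gives

$$\mathcal K(\sigma^\star\|\pi)\le(1-A/B)^tN\log(2N)+2N\xi B/A .$$

Here $B/A=12\kappa(n)$. By Lemma 1, some $t=O(\kappa(n)\log n)$ and $\xi=n^{-O(1)}$ make the right side at most $1/(nB)$.

Run one more round. Since $|V-\tilde V|=O(N^2n^{-\beta})$, (4) shows that both $\Phi(\pi^+)$ and $V(\pi^+)$ are within $\zeta=O(N^2n^{-\beta})$ of $\mathrm{DP}_\Omega(\boldsymbol\theta)$.

Couple the walks of $\pi^+$ and $\mathbf q$ until they first differ. By Cauchy–Schwarz and (2), they differ with probability at most

$$\frac12\sum_i\bar e_i^{\pi^+}\|\pi_i^+-\mathbf q_i\|_1\le\frac N2\Big(\sum_i\bar e_i^{\pi^+}\|\pi_i^+-\mathbf q_i\|_2^2\Big)^{1/2}\le\frac N2\sqrt{2\zeta/\mu}.$$

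This bounds the error of each edge marginal. For $n\ge N^C$, both errors are at most $1/(2N)$.

**Circuits.** It suffices to compute $\pi^+$ to additive accuracy $n^{-O(1)}$. Mixing in a fraction $\xi$ of the uniform policy and rounding then gives a valid $\pi'$ with $O(\log n)$-bit entries. The weights (1) are consequently bounded by $n^{O(1)}$.

Any function of $O(\log n)$ bits can be tabulated in depth $O(\log n)$ and polynomial size. Sums and maxima of $N$ such numbers have the same cost. So does a log-sum-exp to accuracy $n^{-O(1)}$, after subtracting the largest argument.

Add a zero-weight loop at node $1$ and square the weight matrix $\lceil\log_2N\rceil$ times in the log-sum-exp semiring. This gives all forward CRF values. Using a loop at node $N$ instead gives the backward values. The policy and the marginals follow by exponentiating sums and differences of these values and the weights.

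Each squaring at most doubles the existing error, so $O(\log n)$ bits of precision suffice. A round thus has depth $O(\log^2n)$ and size $n^{O(1)}$. ∎

### A.3 Proof of Proposition 2 (simulation)

Edge weights can add any affine function of the transition probabilities to a node's objective. We may therefore give a node any *cost* of the form $\Omega$ minus an affine function.

A *gadget* is a graph whose walk stops at terminals with prescribed values. By (2), its value is the maximum over policies of the expected terminal value minus the expected total cost. Parallel edges are harmless, since they can be subdivided. Let $L\ge1$ and $W\ge n$ be integers, and put

$$\tau\triangleq\frac{b_n}{250L}.$$

**Lemma 2** (Cold gadget). *There is a gadget of size $(nL)^{O(1)}$, with weights $O(n)$, whose value satisfies, for all real $x,y$,*

$$\max(x,y)-CLa_n-e^{-L}|x-y|\le g(x,y)\le\max(x,y).$$

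*Proof.* Take $u$ from Lemma 1, property 2. Put $\eta=1/n$ and

$$\mathbf p^\pm=(u\pm\eta,\ u\mp\eta,\ 1-2u).$$

Subtract from $\Omega$ a supporting affine function at $(u,u,1-2u)$, with equal slopes in the first two coordinates. The resulting cost is non-negative, which proves the upper bound. It equals $\eta^2\Delta_n(u)$ at both $\mathbf p^\pm$.

The walk makes $M=Lun^2$ ternary choices with this cost. A node records the time and the number $Z$ of first choices minus second choices. The walk ends at $x$ if the final $Z$ is positive, and at $y$ otherwise.

Always playing $\mathbf p^+$ costs $Lu\Delta_n(u)\le CLa_n$. A sequence with $Z\le0$ is no more likely under $\mathbf p^+$ than under $\mathbf p^-$. The probability of missing $x$ is therefore at most

$$\Big(\sum_j\sqrt{p_j^+p_j^-}\Big)^M=\Big(1-2u+2\sqrt{u^2-\eta^2}\Big)^M\le(1-\eta^2/u)^M\le e^{-L}.$$

The same argument applies to $\mathbf p^-$ and $y$. ∎

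**Lemma 3** (Hot gadget). *There is a gadget of size $(nLW)^{O(1)}$, with weights $O(n)$ and terminals $x,y,-\tau$, whose value satisfies, for $x,y\in[-\tau,\tau]$,*

$$\min(x,y)-2\tau e^{-L}\le g(x,y)\le\max(x,y),\qquad e^{g(x,y)/\tau}\le e^{1/W}\,\frac{e^{x/\tau}+e^{y/\tau}}2 .$$

*Proof.* We first find a distribution from which deviations in both directions are expensive.

Let $F(s)=\omega(s)+\omega(1-s)$ and $\eta=1/n$. Take a maximizer in the definition of $b_n$, and reflect it if necessary to obtain $u\in[2\eta,1/2]$. With $K=b_n/(4u)$,

$$F(u+\eta)-2F(u)+F(u-\eta)\ge4K\eta^2 .$$

Let $\ell$ be the affine function that agrees with $F$ at the ends of $I=[u-\eta,u+\eta]$, and put $\varphi(s)=F(s)-\ell(s)-K(s-u)^2$. Then $\varphi(u)\le-2K\eta^2$ and $\varphi(u\pm\eta)=-K\eta^2$. Let $r$ minimize $\varphi$ on $I$, and define the cost

$$G(s)\triangleq\varphi(s)-\varphi(r)+K(s-r)^2 .$$

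This is $F$ minus an affine function, so it is convex, and $G(r)=0$. It is at least $K(s-r)^2$ on $I$. It is at least $K\eta^2$ at the ends of $I$, and hence outside $I$.

It follows that $G(s)\ge K(s-r)^2$ for $|s-r|\le\eta$. By convexity, $G(s)\ge K\eta|s-r|$ for all other $s$. Therefore

$$\lambda(s-r)-G(s)\le\frac{\lambda^2}{4K}\qquad\text{for all }s\in[0,1],\ |\lambda|\le K\eta.\tag{5}$$

Also $r\in[u/2,3/4]$, so $r(1-r)\ge u/8$. The subtracted affine function supports $F$ at $r$ and so has coefficients $O(n)$.

The walk makes binary choices, at cost $G(s)$ when the first has probability $s$. A node records the time $t$ and the number $h$ of first choices. Put $Z=h-rt$. The walk stops at $x$ once $Z\ge W$ and at $y$ once $Z\le-W$. If neither has happened after

$$M=L\lceil96W^2/u\rceil\le100LW^2/u$$

steps, it stops at $-\tau$. Since $G\ge0$, we have $g\le\max(x,y)$.

Always playing $r$ is free and makes $Z$ a martingale with step variance at least $u/8$. From any position in $(-W,W)$, the expected exit time is then at most $8(W+1)^2/u\le32W^2/u$. Markov's inequality, applied to $L$ successive blocks of steps, bounds the probability of stopping at $-\tau$ by $3^{-L}$. This proves the lower bound.

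For the last inequality, let $\lambda=(x-y)/(2W)$. Then $|\lambda|\le\tau/W\le b_n/(2n)\le K\eta$. In all three stopping cases, the terminal value is at most $(x+y)/2+\lambda Z+|\lambda|$. A step with probability $s$ increases $Z$ by $s-r$ in expectation. Summing (5) over the steps gives

$$g\le\frac{x+y}2+\frac\tau W+\frac{M\lambda^2}{4K}\le\frac{x+y}2+\frac\tau W+\frac{(x-y)^2}{10\tau}.$$

Finally, $\log\cosh t\ge2t^2/5$ for $|t|\le1$. The last term is thus at most $\tau\log\cosh\frac{x-y}{2\tau}$, and exponentiating concludes the proof. ∎

**Assembling the gadgets.** Take $L=\lceil\log(50S)\rceil$ and $W=50nS$. Attach nodes of values $-\tau$, $0$ and $\tau$ to the start. The last two represent the constants $0$ and $1$. Replace max gates with cold gadgets and averages with hot gadgets. Replace a switch with a cold gadget applied to $x+\tau(z_l-1)$ and $0$.

For $c$ small enough, the assumption on $R$ gives $CLa_nR\le0.06\,\tau$. Consider a gate of value $w$, depth $S'$ and choice depth $R'$. We claim that the corresponding node value $v$ satisfies

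$$\tau\mathbf 1\{w=1\}-CLa_nR'-2\tau e^{-L}S'\le v\le\tau,\qquad e^{v/\tau}\le e^{S'/W}\big(1+(e-1)w\big).$$

The total loss in the lower bound is at most $0.1\tau$, so these inequalities keep all gate values in $[-\tau,\tau]$. They then follow by induction from Lemmas 2 and 3. For the lower bound, an average equals $1$ only if both arguments do. For the upper bound, $w\mapsto1+(e-1)w$ commutes with maxima and averages, and a switch with $z_l=0$ has $v\le0$.

The output is thus at least $0.9\tau$ on accepted inputs. On rejected inputs it is at most $\tau\big(0.02+\log\frac{1+e}2\big)<0.7\tau$. We append an edge of weight $-0.8\tau$.

**Amplification.** Delete unused nodes. Subdivide edges, splitting weights evenly, until the graph is layered and all weights lie in $[-1,1]$. The result has $N_0=(nS)^{O(1)}$ nodes.

Connect $\lfloor N/N_0\rfloor$ copies in series and pad to $N$ nodes with a zero-weight path. The values of the copies add, because $\max_\Omega(\mathbf x+t\mathbf 1)=\max_\Omega(\mathbf x)+t$. Rounding weights down to multiples of $N^{-2}$ preserves monotonicity in $\mathbf z$ and changes the value by at most $1/N$.

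The value now has the required sign and magnitude at least $0.1\tau\lfloor N/N_0\rfloor-1/N$. Since $\tau\ge\mu/(1250L)$, this exceeds $N^{1-\delta}$ when $N\ge(nS)^C$. ∎

### A.4 Proof of Proposition 3 (unconditional lower bound)

**Lemma 4** (A hard max–average circuit). *For all large $k$, there is a max–average circuit of size $k^{O(1)}$ and choice depth $O(k\log^2k)$ with the following property. A monotone real circuit that is larger on every accepted input than on every rejected input has depth greater than $k$.*

To deduce Proposition 3, take $k=\lfloor c\,\kappa(n)/\log^4\kappa(n)\rfloor$, which is $n^{O(1)}$. Proposition 2 applies, and substituting the weights $\boldsymbol\theta(\mathbf z)$ into a monotone circuit adds at most one to its depth.

The proof of the lemma uses the lifting method of Raz and McKenzie (1999) for the game of Karchmer and Wigderson (1990). The treatment of real gates follows Bonet et al. (2000), the partition follows Göös et al. (2017), and the pruning follows Lovett et al. (2022). Random colouring of a spread family appears in Alweiss et al. (2021). We need a growing alphabet, so we give the whole argument.

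**The circuit.** Let $d$ be a power of two in $[2k,4k)$, let $m=d^{20}$, and let $\Sigma=\{0,1/d^2,\dots,1\}$.

Build a graph with layers $0,\dots,k$, each consisting of $d$ blocks. A block in layer $k$ is a single vertex, called a sink, which is its own top. A block in layer $t<k$ consists of the internal vertices of a complete binary tree, whose $d$ leaves are the tops of the blocks in layer $t+1$. There are $P\le d^3$ vertices. Fix a top $\rho$ in layer $0$, and write $v',v''$ for the successors of a non-sink $v$.

For $\alpha\in[m]$, set $g(v,\alpha)=1$ at sinks, and otherwise

$$g(v,\alpha)=\max_{\alpha',\alpha''\in[m]}\ z_{v,\alpha,\alpha',\alpha''}\cdot\frac{g(v',\alpha')+g(v'',\alpha'')}2 .$$

The output is $g(\rho,1)$. With balanced trees for the maxima, the size and choice depth are as stated.

**Accepted and rejected inputs.** A *pointer assignment* $x$ gives each vertex a value $x_v\in[m]$, equal to $1$ at $\rho$ and at sinks. Let $\mathbf z^x$ equal $1$ exactly at the indices $(v,x_v,x_{v'},x_{v''})$. It is accepted.

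A *table* $y$ gives each cell $(v,\alpha)$ a label in $\Sigma$, equal to $1/2$ at $\rho$ and $1$ at sinks. Let $\mathbf z^y$ equal $1$ exactly where

$$y(v,\alpha)\ge\tfrac12\big(y(v',\alpha')+y(v'',\alpha'')\big).$$

By induction $g\le y$, so $\mathbf z^y$ is rejected.

**An adversary.** In a partial labelling of vertices, a *violation* is a labelled vertex whose two successors are labelled and have mean label greater than its own. We show how to answer any $k-1$ adaptive queries with labels in $\Sigma$ and no violation, given that $\rho$ has label $1/2$ and sinks have label $1$.

The adversary keeps a current layer $t$, initially $0$, and starts by giving all tops of layer $0$ the label $f_0=1/2$. A query to a labelled vertex returns its label. For an unlabelled vertex there are two cases.

- If the vertex lies beyond layer $t$, the adversary *marks* its block and labels the whole block $1$.
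- If it lies in layer $t$, let $j$ be the number of marked blocks in layer $t+1$. The unmarked tops of that layer receive $f_{t+1}=f_t-j/d$. Each unlabelled vertex of layer $t$ receives the mean of its successors, from the bottom up. Then $t$ increases by one.

The current layer never reaches $k$. At most $k\le d/2$ blocks are marked, so $f_t\ge0$ and all labels lie in $\Sigma$. Only an unmarked top could be a violation. Its successors stay unlabelled until its layer $t$ is filled in, and their mean is then at most $f_{t+1}+j/d=f_t$.

**The invariant.** Suppose a separating monotone circuit has depth at most $k$. We descend from its output. We maintain a gate $h$, a set $X$ of pointer assignments, a set $Y$ of tables, and a set $I$ of queried vertices. Vertices outside $I$, other than $\rho$ and the sinks, are *free*. After $r$ steps we require:

1. $h(\mathbf z^x)>h(\mathbf z^y)$ for all $x\in X$ and $y\in Y$.
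2. For $v\in I$, the pointer $x_v$ is constant on $X$, and $y(v,x_v)$ equals the adversary's answer for all $y\in Y$.
3. For each set $J$ of free vertices, every value of $x_J$ occurs in at most a fraction $m^{-|J|/2}$ of $X$.
4. The density of $X$ among assignments to the free vertices is at least $4^{-r}m^{|I|/2}$. The density of $Y$ among all tables is at least $(4\Gamma)^{-r}$, where $\Gamma=(1+m|\Sigma|)^P$.

These hold initially, with $I$ empty and $X,Y$ unrestricted. Condition 4 implies $|I|\le4r/\log_2m<k$.

**Passing a gate.** Let $h_1,h_2$ be the arguments of $h$, and take medians of $h_1$ on $X$ and on $Y$. If the first median is larger, keep the upper half of $X$ and the lower half of $Y$, and move to $h_1$. Otherwise keep the lower half of $X$ and the upper half of $Y$. Then $h_1(\mathbf z^x)\le h_1(\mathbf z^y)$ throughout, so monotonicity gives condition 1 for $h_2$. Call the retained sets $X'$ and $Y'$.

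**Partitioning the pointers.** While at least half of $X'$ remains, choose a maximal set $J$ of free vertices for which some value $x_J=\alpha$ occurs in at least a fraction $m^{-|J|/2}$ of the remainder. The empty set always qualifies. Remove those assignments as one part.

With $I\cup J$ in place of $I$, each part satisfies condition 3 by maximality. It has at least $m^{-|J|/2}|X|/4$ elements, so it also satisfies the first half of condition 4 for $r+1$. In particular, $|I\cup J|<k$.

For each part, consider the answers that the adversary would give if $J$ were queried next. Extend them arbitrarily to all free vertices, and call the result $\sigma^x$ for every $x$ in that part. The union $X^*$ of the parts has at least $|X|/4$ elements. Every value of any $x_J$ therefore occurs in at most a fraction $(4/\sqrt m)^{|J|}$ of $X^*$.

**Pruning the tables.** A *pattern* $(J,\alpha,\sigma)$ is the requirement that $y(v,\alpha_v)=\sigma_v$ for all $v\in J$. There are at most $\Gamma$ patterns. Call one *light* if fewer than $|Y'|/(2\Gamma)$ tables of $Y'$ satisfy it. Removing all tables that satisfy a light pattern leaves a set $Y^*$ of at least $|Y|/4$ tables. Its density is at least $\exp(-O(d^4\log d))$.

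**Finding a match.** Say that $y$ *matches* $x\in X^*$ if $y(v,x_v)=\sigma^x_v$ for every free $v$. We claim that a uniform table matches no element of $X^*$ with probability at most $e^{-Q/2}$, where $Q=d^5/16$.

Colour the cells independently and uniformly with $Q$ colours. Let $Z_i$ count the matched $x\in X^*$ whose cells $(v,x_v)$, for free $v$, all have colour $i$. If $x$ and $\tilde x$ share $j$ free pointers, the probability that both are counted is at most $(Q|\Sigma|)^j$ times the product of their separate probabilities. For independent uniform $x,\tilde x\in X^*$, it follows that

$$\frac{\mathbb E[Z_i^2]}{\mathbb E[Z_i]^2}\le\sum_J(Q|\Sigma|)^{|J|}\,\mathbb P[x_J=\tilde x_J]\le\Big(1+\frac{4Q|\Sigma|}{\sqrt m}\Big)^P\le e^{1/2}<2,$$

where we used $|\Sigma|\le2d^2$. Hence $\mathbb P[Z_i>0]\ge1/2$.

Fix a colouring for which $\sum_i\mathbb P_y[Z_i>0]\ge Q/2$. The events $Z_i>0$ now depend on disjoint cells, so they are independent. The claim follows.

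For large $k$, the density of $Y^*$ exceeds $e^{-Q/2}$. Some $y\in Y^*$ thus matches some $x\in X^*$. If $x$ lies in the part $(J,\alpha)$, then the pattern $(J,\alpha,\sigma^x_J)$ is not light. Query $J$, replace $X$ with this part, and replace $Y$ with the tables of $Y'$ that satisfy the pattern. All four conditions hold for $r+1$.

**Reaching an input.** After at most $k$ steps, $h$ is a leaf. By condition 1, it is a variable $z_{v,\alpha,\alpha',\alpha''}$ that equals $1$ on $X$ and $0$ on $Y$. The pointers of $v,v',v''$ are then constant on $X$, so none of these vertices is free, by condition 3. By condition 2 and the definition of $\mathbf z^y$, their labels form a violation. This contradicts the adversary's guarantee. ∎

### A.5 Proofs of Propositions 4 and 5 (arbitrary algorithms)

We first turn a Boolean circuit into a max–average circuit. This step is the sum-check protocol (Lund et al., 1992) applied layer by layer, as in Fortnow and Lund (1993) and Goldwasser et al. (2015). We recall it in order to count states and choices.

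**The protocol.** Convert the circuit for $f$ into a layered NAND circuit with $O(D)$ layers of width $2^m$, where $m=O(\log s)$. Let $\mathbb F$ be a field of characteristic two and size $\Theta(Dm)$, with a large enough implied constant.

Let $W_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of the values in layer $t$. Let $w_t(x,y,y')$ be the multilinear extension of the predicate that gate $x$ of layer $t$ reads gates $y,y'$. Then

$$W_t(x)=\sum_{y,y'\in\{0,1\}^m}w_t(x,y,y')\big(1-W_{t-1}(y)W_{t-1}(y')\big),$$

because both sides are multilinear in $x$ and agree on the cube.

A verifier starts with the claim that the output gate equals $1$. It reduces a claim about one value of $W_t$ to a claim about one value of $W_{t-1}$ in two stages.

1. For each of the $2m$ summation variables, the prover sends a quadratic $g$, meant to be the partial sum as a function of that variable. The verifier checks that $g(0)+g(1)$ equals the claimed value. It fixes the variable to a random $r\in\mathbb F$ and adopts $g(r)$ as the claimed value.
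2. Once $y,y'$ are fixed, the prover sends $g$ of degree at most $m$, meant to be $r\mapsto W_{t-1}(y+r(y'-y))$. The verifier checks that $w_t(x,y,y')(1-g(0)g(1))$ equals the claimed value. It picks a random $r$ and adopts the claim $W_{t-1}(y+r(y'-y))=g(r)$.

The final claim about $W_0$ is checked directly.

An honest prover always establishes a true claim. If a claim is false, a polynomial that passes the check differs from the intended one. A false claim thus becomes true with probability at most $5m/|\mathbb F|$ per layer, and at most $1/2$ overall.

**Proof of Proposition 4.** Send messages and coins one bit at a time. A verifier state, including the current message and a step counter, takes $O(\log^2s)$ bits. The prover sends $O(D\log^2s)$ bits in total.

Create one gate per state. Use a max gate when the prover moves, an average when a coin is tossed, and the constant $0$ after a failed check. For each possible final claim, use a switch applied to $1$, whose bit is the truth of that claim. Each such bit is a conjunction of $O(\log s)$ parity conditions on the input of $f$, so it has depth $O(\log s)$.

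The value of this max–average circuit is the optimal acceptance probability. It therefore accepts when $f=1$ and rejects when $f=0$. It has $S=2^{O(\log^2s)}$ gates and $R\log^2S=O(D\log^6s)$. Apply Proposition 2 and read the sign of the approximate value. ∎

**Proof of Proposition 5.** Let $M$ be the minimum in the statement. We may assume that $M$ exceeds a large constant. Put $D=\lfloor M^{1-\varepsilon/3}\rfloor$, and take $f$ from (H) with parameter $\varepsilon/3$ and $s=D^k$.

Then $D\log^6s=o(M)$ and $s^{\log s}\le N^{O(k^2c^2)}$. For small enough $c$, Proposition 4 applies and gives

$$d_\omega(N,N^{1-\delta})\ge D^{1-\varepsilon/3}-O(\log D)\ge M^{1-\varepsilon}.$$

Proposition 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, take $\varepsilon=1/2$ and $N=\lceil n^{1/c}\rceil$. The minimum $M$ is then polylogarithmic in $n$. Its second term grows faster than every power of $\log n$, so $\kappa(n)$ is polylogarithmic. ∎

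### A.6 Proofs of Propositions 6 and 7 (examples)

**Tsallis layers.** The monotone bound is Proposition 3 with $n=\lfloor N^{1/C}\rfloor$.

Suppose $d_\omega(N,N^{1-\delta})$ is polylogarithmic. Every circuit of size $s$ meets the conditions of Proposition 4 for some $n=s^{O(1)}$ and $\log N=O(\log^2s)$. It therefore has an equivalent circuit of depth $(\log s)^{O(1)}$. For the converse, flatten each output bit of the polynomial-size circuit from Proposition 1. ∎

**Sparse parallel layers.** The depth bounds follow from Propositions 1 and 5, since $\kappa(n)=\Theta(\log^pn)$.

For $p=2$, we have $\omega_2'(u)=1/\log(e/u)$ up to an additive constant, which we absorb into the multiplier $\lambda$. The inverse of this function on $(0,1]$ is $\phi$.

The sum $\sum_j\phi(x_j-\lambda)$ is continuous in $\lambda$ and strictly decreasing while positive. It vanishes at $\lambda=\max(\mathbf x)$ and is at least $1$ at $\lambda=\max(\mathbf x)-1$. It therefore equals $1$ at a unique $\lambda\ge\max(\mathbf x)-1$. The resulting vector satisfies the optimality conditions, which proves the formula and the margin.

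Finally, $\phi$ is $C^\infty$ and $\sum_j\phi'(x_j-\lambda)>0$. By the implicit function theorem, $\lambda$ is a $C^\infty$ function of $\mathbf x$. Hence $\max_\Omega$ is $C^\infty$, and so is $\mathrm{DP}_\Omega$ by composition. ∎
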